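\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\idle}{\mathrm{i}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\retx}{\mathrm{x}}
\newcommand{\Es}{E^{\mathrm{s}}}
\newcommand{\Etx}{E^{\mathrm{tx}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{Threshold Policies Need Not Minimize Age of Information over an
Unreliable Channel with Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average age of information (AoI) is considered for an energy-harvesting
transmitter that can idle, sense and send a new update, or retransmit a failed
one. The main theorem of Ceran, G\"und\"uz and Gy\"orgy (2021) states that some
optimal policy for this system is monotone in the AoI at the receiver. That
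theorem is shown to be false, by two counterexamples that can be checked by
hand. In one of them, every optimal stationary policy retransmits at a low AoI,
idles at a higher one, and retransmits again at a still higher one. A corrected
theorem is then given a short proof. The mean truncated time to the next
delivery is monotone in the AoI for all system parameters, and the action itself
is monotone under either of two explicit conditions.
\end{abstract}

\section{Introduction}

A sensor powered by energy harvesting (EH) must decide when a status update is
worth the energy it consumes. The usual measure of performance is the age of
information (AoI), that is, the age of the newest sample held by the receiver.
It is natural to expect that the sensor should wait while the AoI is low and
transmit once it passes a threshold. Such a structure is also useful, since
thresholds are easier to compute or learn than a general policy.

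Threshold policies are known to be optimal for finite-battery sensors with
error-free links \cite{Bacinoglu,Arafa,Hatami}. Wang \emph{et al.}\ \cite{Wang}
prove this for an erasure channel with Bernoulli energy arrivals and a paid
backup supply. Sensing costs and retransmissions lead to a two-threshold policy
in \cite{Gong}, where energy is priced rather than harvested. For a unit battery
and rateless coding, Banerjee and Ulukus \cite{Banerjee} obtain thresholds in
the AoI under sufficient conditions. On the negative side, Sayedana and Mahajan
\cite{Sayedana} show that delay-optimal policies of EH transmitters need not be
monotone. Ceran, G\"und\"uz and Gy\"orgy \cite{CGG19,CGG} combine a finite
battery, Markovian EH, a sensing cost and hybrid automatic repeat request
(HARQ). Theorem~1 of \cite{CGG} asserts that a threshold policy is optimal in
this generality.

In this paper, we show that this assertion is false, so that it has no proof at
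full strength, simple or otherwise. We prove a corrected statement in its place.
Our results are the following:
\begin{itemize}
\item The threshold structure of \cite{CGG} can fail for memoryless EH with unit
sensing and transmission costs.
\item For Markovian EH, even the decision whether to transmit at all need not be
of threshold type, and no reordering of the actions restores monotonicity.
\item For all parameters, some optimal policy delivers its next update no later,
in a truncated mean sense, when the AoI is raised by one.
\item A threshold policy is optimal if the link is sufficiently reliable. It is
also optimal for standard ARQ with free sensing and unit transmission cost. Both
results allow any battery size and any Markovian EH process.
\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:mdp} formulates
the Markov decision process (MDP) and states the two theorems.
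Section~\ref{sec:examples} describes the counterexamples, and
Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\section{System Model}
\label{sec:model}

The model is that of \cite{CGG}. We abbreviate its symbols $\Delta_{max}$,
$B_{\max}$, $\delta^{rx}$, $\delta^{tx}$ to $M$, $B$, $\delta$, $d$, and take
$M\ge2$ and $R_{max}\ge1$. At the start of each slot the transmitter observes
the state $s=(e,b,\delta,d,r)$. Here $e\in\{0,\dots,E_{max}\}$ is the energy
that arrives at the end of the slot, $b\in\{0,\dots,B\}$ is the battery level,
$\delta$ is the AoI at the receiver, $d$ is the age of the last sensed update,
and $r\in\{0,\dots,R_{max}\}$ is the retransmission count. The ages satisfy
$1\le d\le\delta\le M$. Primes denote values in the next slot.

Idling ($\idle$) is free. Sensing and sending a new update ($\new$) costs
$\Es+\Etx$, and retransmitting ($\retx$) costs $\Etx$, where $\Es\ge0$ and
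$\Etx\ge1$ are integers. An action is feasible if its cost is at most $b$, with
the further requirement $r\ge1$ for $\retx$. The battery evolves as
\begin{equation}
b'=\min(b+e-\text{cost},\,B).
\end{equation}
The harvest is a Markov chain, independent of the channel. We write $p_E(e'|e)$
for the probability of moving from $e$ to $e'$, and assume $p_E(0|e)>0$.

The error probabilities satisfy $1>g(0)\ge\dots\ge g(R_{max})>0$. Under action
$a$, nothing is delivered with probability $f_a$, and $(\delta',d',r')$ is as
follows:
\[
\begin{array}{c|c|c|c}
a & f_a & \text{no delivery} & \text{delivery}\\ \hline
\idle & 1 & (\delta+1,d+1,r) & \text{--}\\
\new & g(0) & (\delta+1,1,1) & (1,1,0)\\
\retx & g(r) & (\delta+1,d+1,r+1) & (d+1,d+1,0)
\end{array}
\]
Ages are truncated at $M$ and the count at $R_{max}$, and $r'$ is reset to $0$
whenever $d'=M$. Standard ARQ is the case of constant $g$.

\begin{problem}
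\label{prob}
Find a policy $\pi$, using only feasible actions, that minimizes
\begin{equation}
J^\pi\triangleq\limsup_{N\to\infty}\frac1N\,
\E^\pi\Big[\sum_{t=0}^{N-1}\delta_t\Big].
\end{equation}
\end{problem}

\section{MDP Formulation}
\label{sec:mdp}

Problem~\ref{prob} is a finite MDP with cost $\delta$ per slot. A stationary
policy assigns a feasible action to each state. We use two textbook facts.

First, for a discount factor $\beta\in(0,1)$, value iteration converges to the
optimal discounted cost $V_\beta$. It satisfies
$V_\beta(s)=\min_aQ_\beta(s,a)$, where
\begin{equation}
Q_\beta(s,a)\triangleq\delta+\beta\,\E[V_\beta(s')\mid s,a],
\end{equation}
and every choice of minimizers is discount optimal
\cite[Sections 6.2 and 6.3]{Puterman}.

Second, suppose that the MDP is \emph{unichain}, meaning that every stationary
policy has a single recurrent class. Then the optimal average cost $J^*$ does
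not depend on the initial state, and there is a function $h$ such that
\begin{equation}
\begin{split}
h(s)+J^*&=\min_aQ(s,a),\\
Q(s,a)&\triangleq\delta+\E[h(s')\mid s,a]
\end{split}
\label{eq:bellman}
\end{equation}
\cite[Section 8.4, Theorem 8.4.3]{Puterman}. Averaging over the invariant law
$\nu$ of a stationary policy $\pi$ gives
\begin{equation}
J^\pi-J^*=\sum_s\nu(s)\big[Q(s,\pi(s))-\min_aQ(s,a)\big].
\label{eq:gap}
\end{equation}
An optimal stationary policy must therefore minimize $Q$ at each of its
recurrent states.

\subsection{Structure of the Optimal Policy}

Order the actions as $\idle<\new<\retx$. For $\delta<M$, let $s^+$ be the state
$s$ with $\delta$ raised by one. A stationary policy is \emph{monotone} if
$\pi(s)\le\pi(s^+)$ for all such $s$. These are exactly the double-threshold
policies of \cite[Eq.~(10)]{CGG}, and \cite[Theorem~1]{CGG} claims that one of
them is always optimal.

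\begin{theorem}
\label{thm:false}
Problem~\ref{prob} has an instance with memoryless EH and $\Es=\Etx=1$ in which
no optimal stationary policy is monotone. It also has an instance in which, for
one fixed $(e,b,d,r)$, every optimal stationary policy takes the actions
$\retx,\idle,\idle,\retx$ at $\delta=2,3,4,5$, respectively.
\end{theorem}
\begin{proof}
The instances are defined in Section~\ref{sec:examples} and verified in
Appendix~\ref{app:false}.
\end{proof}

The second instance also excludes the weaker reading of the claim in which the
transmitter idles below a threshold and transmits, in either way, above it.

To state what remains true, let $T\in\{1,2,\dots,\infty\}$ be the number of
slots up to and including the first delivery, and let
\[
L\triangleq\min\{1/g(0),\;g(0)/g(1)\}.
\]
We write $\E^\pi_s$ for expectation under $\pi$ from the initial state $s$.

\begin{theorem}
\label{thm:true}
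Every instance of Problem~\ref{prob} has a stationary policy $\pi$, optimal from
every initial state, with the following properties.
\begin{enumerate}
\item[(a)] For every state $s$ with $\delta<M$,
\[
\E^\pi_{s^+}[\min(T,M-\delta)]\le\E^\pi_s[\min(T,M-\delta)].
\]
\item[(b)] $\pi(s)\le\pi(s^+)$ whenever $M-1-L\le\delta<M$. In particular, $\pi$
is monotone if $L\ge M-2$.
\item[(c)] If $\Es=0$, $\Etx=1$ and $g$ is constant, then $\pi$ is monotone and
never retransmits.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:true}.
\end{proof}

By part (a), a higher AoI calls for a plan that delivers sooner. By
Theorem~\ref{thm:false}, such a plan may nevertheless begin with an idle slot.

Part (c) is the counterpart, for Markovian EH, of \cite[Theorem~1]{Wang}. It
rests on the same inequality between adjacent battery levels as
\cite[Lemma~2]{Wang}. That inequality and the backward induction on the AoI also
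appear in \cite{CGG}. Both papers proceed by cases on the optimal actions, which
a rescaling makes unnecessary here.

\section{Counterexamples}
\label{sec:examples}

Both examples have $E_{max}=B=\Es+\Etx$, an arbitrary $R_{max}\ge1$, and the
following parameters:
\[
\begin{array}{c|ccccc}
 & \Es & \Etx & B & M & p\\ \hline
\text{Example 1} & 1 & 1 & 2 & 6 & 5/8\\
\text{Example 2} & 2 & 4 & 6 & 7 & 9/10
\end{array}
\]
Put $q\triangleq1-p$, and let $\epsilon>0$ be sufficiently small. The error
probabilities are any non-increasing sequence with $|g(r)-p|\le\epsilon$. This
covers standard ARQ, and also HARQ with $g(r)=p\lambda^r$ for $\lambda<1$ close
to $1$. Define a law $\mu$ on $\{0,\dots,B\}$ by
\[
\mu(B)=\epsilon,\qquad\mu(j)=\epsilon^2\quad(0<j<B),
\]
with the remaining mass at $0$.

The tables below list the \emph{score} $G(s,a)$ defined in
Appendix~\ref{app:false}. It equals $-Q(s,a)$ plus a term that does not depend
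on $a$, so the best action has the highest score. Each entry is the limit of
$G/q$ as $\epsilon\to0$. We also prove that the listed states are recurrent
under every optimal stationary policy, so their actions cannot be changed
without raising the average AoI.

\subsection{Memoryless EH Process}

In Example~1 the harvests are independent with law $\mu$. The scores at the
states $(1,2,\delta,2,1)$ are
\begin{equation}
\begin{array}{c|ccc}
\delta & \idle & \new & \retx\\ \hline
3 & 15 & 17.625 & \mathbf{18}\\
4 & 15 & \mathbf{20.25} & 20
\end{array}
\label{tab:one}
\end{equation}
The optimal action thus moves from $\retx$ down to $\new$ as the AoI grows. A
retransmission is paid for by the arriving unit, and keeps the battery full for
a later update. A new update, retransmitted if it fails, puts both attempts in
the next two slots. The second plan is better at the higher AoI.

\subsection{Temporally Correlated EH}

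In Example~2 we take $p_E(\cdot|e)=\mu$ for $e\ne1$, and
\[
p_E(4|1)=1-6\epsilon,\qquad p_E(j|1)=\epsilon\quad(j\ne4).
\]
A harvest of one unit therefore announces a harvest of four. The scores at the
states $(1,6,\delta,1,1)$ are
\begin{equation}
\begin{array}{c|ccc}
\delta & \idle & \new & \retx\\ \hline
2 & 25.8 & 17.3 & \mathbf{26}\\
3 & \mathbf{30.6} & 23.1 & 30\\
4 & \mathbf{33.5} & 27 & 33\\
5 & 34.5 & 29 & \mathbf{35}
\end{array}
\label{tab:two}
\end{equation}
The same two plans compete, but the second now waits one slot before sensing, so
that its retransmission can follow at once.

This example also locates the gap in the appendix of \cite{CGG}. The argument
there aims to show that $Q$ is submodular, and in particular that
$Q(s,\retx)-Q(s,\idle)$ is non-increasing in $\delta$. It distinguishes cases by
the optimal actions in the next slot. It does not treat the case where a failed
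retransmission is followed by $\idle$, while an idle slot is followed by $\new$.
That case occurs in Example~2, where the difference rises from
$-0.02+O(\epsilon)$ at $\delta=2$ to $0.06+O(\epsilon)$ at $\delta=3$.

\section{Conclusions}
\label{sec:conclusions}

Threshold policies are not always optimal for an EH transmitter with a sensing
cost and retransmissions. The quantity that is always monotone is the mean
truncated time to the next delivery, and the action is monotone under the
conditions of Theorem~\ref{thm:true}. Example~1 shows that part (c) of that
theorem fails if $\Es=0$ is replaced by $\Es=1$.

Our conditions are sufficient, and we do not claim that they are necessary. The
counterexamples concern exact optimality and use rare energy arrivals. They do
not conflict with the numerical results of \cite{CGG}, where threshold policies
perform well.

\appendix

\subsection{Proof of Theorem~\ref{thm:false}}
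\label{app:false}

We treat both examples together. Write $s=(e,z)$ with $z=(b,\delta,d,r)$, and
let $z_b\triangleq(b,M,M,0)$. Given $s$ and $a$, the components $e'$ and $z'$
are independent, and every value of $e'$ has positive probability. At $z_b$ with
$b<B$, only idling is feasible.

A run of zero harvests contains at most two transmissions. If the run is long
enough, $z$ therefore reaches some $z_b$, and the harvest drawn at that step may
be $B$. If $b<B$, the next value of $z$ is then $z_B$. Hence $(B,z_B)$ is
accessible from every state under every stationary policy. The MDP is thus
unichain, $(B,z_B)$ is always recurrent, and we may fix a solution $h$ of
\eqref{eq:bellman}.

\medskip\noindent\emph{Step 1: Scores.}
We credit each delivery at once with the AoI it would save if no other delivery
followed. This is an instance of potential-based reward shaping \cite{Ng}. Let
\[
C(j)\triangleq\sum_{k\ge j}\max(M-k,0),
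\]
so that $C(1),C(2),\dots$ is $15,10,6,3,1,0,\dots$ in Example~1 and
$21,15,10,6,3,1,0,\dots$ in Example~2. Let
$\gamma(z,a)\triangleq\E[C(\delta')\mid s,a]-C(\delta+1)$. Explicitly,
$\gamma(z,\idle)=0$ and
\begin{align*}
\gamma(z,\new)&=(1-g(0))\,[C(1)-C(\delta+1)],\\
\gamma(z,\retx)&=(1-g(r))\,[C(d+1)-C(\delta+1)].
\end{align*}
Define
\begin{align*}
u(e,z)&\triangleq h(e,z_0)-h(e,z)-C(\delta),\\
G(s,a)&\triangleq\gamma(z,a)+\E[u(s')\mid s,a].
\end{align*}
Substitution gives
\[
Q(s,a)=\delta-C(\delta+1)+\E[h(e',z_0)\mid e]-G(s,a),
\]
so minimizing $Q$ means maximizing $G$. Subtract \eqref{eq:bellman} at $(e,z)$
from \eqref{eq:bellman} at $(e,z_0)$, and use
$C(\delta)=M-\delta+C(\delta+1)$. This yields
\begin{equation}
u(e,z)=\max_aG((e,z),a)-G((e,z_0),\idle).
\label{eq:u}
\end{equation}
The last term is zero for $e=0$, because $u(\cdot,z_0)=0$.

Let $U\triangleq1+\max_s|u(s)|$. We write $x\lesssim y$ if
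$x\le y+O(\epsilon U)$ with an absolute implied constant, and $x\approx y$ if
this holds in both directions. Let $\hat e$ be the likely successor of $e$:
$\hat e=4$ for $e=1$ in Example~2, and $\hat e=0$ otherwise. Then
\begin{equation}
G(s,a)\approx\gamma(z,a)+\E[u(\hat e,z')\mid s,a].
\label{eq:G}
\end{equation}

\medskip\noindent\emph{Step 2: The value of stored energy.}
Let $\kappa\triangleq qC(1)$.

\begin{lemma}
\label{lem}
$U$ stays bounded as $\epsilon\to0$, and
\[
u(0,z)\approx
\begin{cases}
\kappa & \text{if } b=B,\\
\gamma(z,\retx) & \text{if } b<B \text{ and $\retx$ is feasible},\\
0 & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Suppose that idling maximizes $G$ at $(0,z_b)$. Then \eqref{eq:u} reads
$\sum_j\mu(j)[u(j,z_b)-u(0,z_b)]=0$. The term $j=0$ vanishes, and division by
$\epsilon$ gives
\begin{equation}
u(0,z_b)\approx u(B,z_b).
\label{eq:rest}
\end{equation}
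For $b<B$, idling is forced. Moreover $u(B,z_b)=0$ by \eqref{eq:u}, since both
$(B,z_b)$ and $(B,z_0)$ idle and lead to $z_B$. Hence $u(0,z_b)\approx0$ for
$b<B$.

Now take any $z$. Idling with zero harvests leads from $z$ to $z_b$ within $M$
slots. Apply \eqref{eq:u} and \eqref{eq:G} along this path. Up to
$O(\epsilon U)$, we find that $u(0,z)$ is the maximum of $u(0,z_b)$ and the
scores of the transmissions that are feasible on the path.

Let $b<B$, so that $\new$ is infeasible. If $\retx$ is infeasible at $z$, it
stays so on the path, and $u(0,z)\approx0$. Otherwise, as $B\le2\Etx$, a
retransmission leaves too little energy for another, so its score is
$\approx\gamma(\cdot,\retx)$. This quantity is non-negative, and it does not
increase along the path because $C$ is convex and $d\le\delta$. Thus
$u(0,z)\approx\gamma(z,\retx)$.

Let $b=B$. By the cases just proved,
\begin{equation}
\begin{split}
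G((0,z),\new)&\approx\kappa-qC(\delta+1),\\
G((0,z),\retx)&\lesssim\kappa-q.
\end{split}
\label{eq:dry}
\end{equation}
Indeed, in Example~1 the score of $\retx$ is
$\lesssim q[C(2)+pC(3)]=13.75q$, while $\kappa=15q$. In Example~2 a second
retransmission is unaffordable, so the score is $\lesssim qC(2)=15q$, while
$\kappa=21q$.

Put $K\triangleq u(0,z_B)$. The first line of \eqref{eq:dry} at $z_B$ gives
$K\gtrsim\kappa$. All transmission scores in \eqref{eq:dry} are
$\lesssim\kappa$, so $u(0,z)\approx K$ whenever $b=B$. When $e=B$, every
feasible action leads to a full battery, and hence
\begin{equation}
G((B,z),a)\approx\gamma(z,a)+K.
\label{eq:full}
\end{equation}
By \eqref{eq:u}, $u(B,z_B)\approx(\kappa+K)-K=\kappa$. If $\new$ maximizes $G$
at $(0,z_B)$, then $K\approx\kappa$ by \eqref{eq:dry}. If $\idle$ does, then
$K\approx\kappa$ by \eqref{eq:rest}. This proves the formula.

Finally, $0\le\gamma\le C(1)$ and $|u(0,\cdot)|\lesssim C(1)$. By \eqref{eq:u}
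and \eqref{eq:G}, $|u(e,\cdot)|\lesssim3C(1)$ if $\hat e=0$, and then
$|u(e,\cdot)|\lesssim7C(1)$ if $\hat e=4$. So $U\le1+7C(1)+O(\epsilon U)$, which
bounds $U$ for small $\epsilon$.
\end{proof}

From now on, $\approx$ therefore means equality up to $O(\epsilon)$.

\medskip\noindent\emph{Step 3: The tables.}
Consider $s=(\Etx,B,\delta,d,1)$. Actions $\idle$ and $\retx$ lead to a full
battery. Action $\new$ leads to $\Etx$ units, which pay for one retransmission
if the update fails. By \eqref{eq:G} and Lemma~\ref{lem},
\begin{equation}
\begin{split}
G(s,\idle)/q&\approx C(1),\\
G(s,\new)/q&\approx C(1)-C(\delta+1)\\
&\qquad+p\,[C(2)-C(\delta+2)],\\
G(s,\retx)/q&\approx C(1)+C(d+1)-C(\delta+1).
\end{split}
\label{eq:three}
\end{equation}
In Example~1, setting $d=2$ gives \eqref{tab:one}.

In Example~2, we have $G((4,z_0),\idle)\approx u(0,z_4)\approx0$, so that
$u(4,z)\approx\max_aG((4,z),a)$. Let $s=(1,6,\delta,1,1)$ with
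$2\le\delta\le5$, and apply \eqref{eq:G} twice.
\begin{itemize}
\item After $\retx$ the battery holds $3$ units. The transmitter must idle, and
the battery then fills. Thus
\[
G(s,\retx)/q\approx15-C(\delta+1)+21.
\]
\item After $\new$ it holds $1$ unit. The transmitter must idle, and then has
$5$ units for one retransmission. Thus
\[
G(s,\new)/q\approx21-C(\delta+1)+p\,[10-C(\delta+3)].
\]
\item After $\idle$ the likely state is $(4,6,\delta+1,2,1)$. There $\new$ has
the highest score in \eqref{eq:three}, because
$p\,[15-C(\delta+3)]\ge10.8>10\ge C(\delta+2)$. Thus
\[
G(s,\idle)/q\approx21-C(\delta+2)+p\,[15-C(\delta+3)].
\]
\end{itemize}
These formulas give \eqref{tab:two}. For small $\epsilon$, the bold entries of
both tables mark the unique maximizers of $G$.

\medskip\noindent\emph{Step 4: Recurrence.}
Let $\pi$ be any optimal stationary policy. By \eqref{eq:gap}, it maximizes $G$
at its recurrent states. By \eqref{eq:full} and $C(1)>C(2)$, the unique
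maximizer at a state with $e=b=B$ is $\new$.

Start at the recurrent state $(B,z_B)$, and let $2\le\delta\le M$. With positive
probability, the harvest equals $B$ for $\delta$ slots, the first new update
succeeds, and the next $\delta-1$ fail. Hence $(e,B,\delta,1,1)$ is recurrent
for every $e$. This covers the states of \eqref{tab:two}.

In Example~1, consider the recurrent states $(0,2,\delta,1,1)$ with
$\delta\in\{2,3\}$. Idling has score $\approx\kappa$, while both transmissions
have score $\lesssim\kappa-q$ by \eqref{eq:dry}. So $\pi$ idles there, and the
states $(1,2,\delta+1,2,1)$ of \eqref{tab:one} are recurrent too.

Consequently, $\pi$ takes the bold actions in \eqref{tab:one} and
\eqref{tab:two}, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:true}}
\label{app:true}

For each $\beta$, consider the policy that takes the smallest minimizer of
$Q_\beta(s,\cdot)$. There are finitely many stationary policies, so one policy
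$\pi$ arises along a sequence $\beta\uparrow1$. Along this sequence,
$(1-\beta)V_\beta\to J^\pi$. The upper limit of the Abel means of a bounded
sequence is at most that of its Ces\`aro means. Hence $J^\pi\le J^{\pi'}$ for
every policy $\pi'$ and every initial state. Fix $\beta$ in the sequence.

Let $D(s)\triangleq V_\beta(s^+)-V_\beta(s)$ for $\delta<M$, and
$D(s)\triangleq0$ for $\delta=M$. The states $s$ and $s^+$ have the same
feasible actions, and a delivery erases the difference between them. So for
$\delta<M$,
\begin{equation}
\begin{split}
D(s,a)&\triangleq Q_\beta(s^+,a)-Q_\beta(s,a)\\
&=1+\beta f_a\,\E[D(s')\mid s,a,\text{no delivery}].
\end{split}
\label{eq:inc}
\end{equation}
Using the optimal action of each of the two states in the other gives
\begin{equation}
D(s,\pi(s^+))\le D(s)\le D(s,\pi(s)).
\label{eq:swap}
\end{equation}

\medskip\noindent\emph{Part (a).}
Let $\tau\triangleq\min(T,M-\delta)$. Iterating each side of \eqref{eq:swap}
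with \eqref{eq:inc} for $M-\delta$ steps yields
\begin{equation}
\E^\pi_{s^+}\Big[\sum_{t=0}^{\tau-1}\beta^t\Big]\le D(s)\le
\E^\pi_s\Big[\sum_{t=0}^{\tau-1}\beta^t\Big].
\label{eq:time}
\end{equation}
Letting $\beta\uparrow1$ along the sequence proves (a).

\medskip\noindent\emph{Part (b).}
We use the standard submodularity argument \cite{Topkis}. Every feasible
$a<\pi(s)$ is strictly worse than $\pi(s)$ at $s$. If $D(s,a)\ge D(s,\pi(s))$,
it remains strictly worse at $s^+$. It therefore suffices to show that $D(s,a)$
is non-increasing in $a$.

For $\delta=M-1$, all $D(s,a)$ equal $1$. For $M-1-L\le\delta\le M-2$,
\eqref{eq:time} gives $1\le D(s')\le M-\delta-1\le L$ in \eqref{eq:inc}. We have
$g(0)L\le1$, and $g(r)L\le g(0)$ for $r\ge1$. Omitting any infeasible actions,
we obtain
\[
D(s,\idle)\ge1+\beta\ge D(s,\new)\ge1+\beta g(0)\ge D(s,\retx).
\]

\medskip\noindent\emph{Part (c).}
Let $g\equiv p$. Suppose that a value function depends only on $(e,b,\delta)$
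and is non-decreasing in $\delta$. Then $\retx$ is no better than $\new$, which
has the same cost and error probability and sends a fresher update. Value
iteration thus preserves both properties, and $V_\beta$ has them. So $\pi$ uses
only $\idle$ and $\new$, which we identify with their costs $a=0$ and $a=1$.

We claim that $F(e,b,\delta)\triangleq p^{-b}D(e,b,\delta)\ge0$ is
non-decreasing in $b$. This is trivial at $\delta=M$. Assume it at $\delta+1$,
and fix $e$. Since $f_a=p^a$, \eqref{eq:inc} becomes
\begin{equation}
p^{-b}D(s,a)=p^{-b}+\beta\,\phi(b-a),
\label{eq:phi}
\end{equation}
where, for $0\le y\le B$,
\[
\phi(y)\triangleq p^{\min(e,B-y)}\,
\E\big[F(e',\min(y+e,B),\delta+1)\mid e\big].
\]
Both factors are non-negative and non-decreasing in $y$, so $\phi$ is
non-decreasing. For $b<B$, the upper bound of \eqref{eq:swap} at level $b$ and
its lower bound at level $b+1$ give
\begin{align*}
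F(e,b,\delta)&\le p^{-b}+\beta\phi(b)\\
&\le p^{-b-1}+\beta\phi(b)\le F(e,b+1,\delta).
\end{align*}
This proves the claim, so $\phi$ is non-decreasing for every $\delta<M$. By
\eqref{eq:phi}, $D(s,\new)\le D(s,\idle)$ whenever $\new$ is feasible, and $\pi$
is monotone as in part (b). \hfill$\square$

\end{document}
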